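# Peak and duration of transient growth of time-invariant accelerated methods on quadratic problems

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how much of the transient growth of accelerated methods can be removed by redesigning the algorithm and the norm on its state. We consider strongly convex quadratic problems with condition number κ, worst-case initial states, and linear time-invariant first-order methods that store d vectors. If such a method has rate $1-\Omega(1/\sqrt\kappa)$, then in every norm that does not depend on the Hessian its transient has peak $\Omega(\kappa^{1/4})$. For fixed $d\ge2$, the transient also lasts $\Omega(\sqrt\kappa\,\ell_{d-1}(\kappa))$ iterations, where $\ell_k$ is the k-fold iterated logarithm. Aggregated momentum attains each bound, and the optimal tradeoff between them, up to constant factors. We then let the Hessian change at most once every τ iterations, with a fixed minimizer and no restarts. For fixed d, the best settling time in this class of methods is $\Theta(\sqrt\kappa+\kappa\,\ell_{d-1}(\tau)/\tau)$.**

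Index Terms— **Acceleration, aggregated momentum, dwell time, first-order optimization algorithms, fundamental limitations, transient growth.**

## I. Introduction

Momentum reduces the settling time of gradient descent on strongly convex quadratic problems from order κ to order $\sqrt\kappa$, but the error may grow before it decays [1]–[3]. Samuelson, Mohammadi, and Jovanović [1] computed the worst-case transient response of the optimally tuned Polyak and Nesterov methods. It peaks at a value of order $\sqrt\kappa$, and their formula shows that it returns below its initial level only after order $\sqrt\kappa\log\kappa$ iterations.

The duration matters in the multi-stage computations that motivate [1]. If the objective changes before the transient has ended and the state is carried over, the amplifications of successive stages can compound. The estimates in [1], however, concern two algorithms and one norm. They do not tell us which part of the growth is forced by acceleration.

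In this paper, we answer this question up to constant factors for linear time-invariant (LTI) methods on quadratic problems. For accelerated methods that store a fixed number $d\ge2$ of vectors, the smallest peak over all Hessian-independent norms has order $\kappa^{1/4}$. The shortest duration has order

$$\sqrt\kappa\,\log\kappa,\qquad \sqrt\kappa\,\log\log\kappa,\qquad \sqrt\kappa\,\log\log\log\kappa,\qquad\ldots$$

for $d=2,3,4,\ldots$ We also find the tradeoff between peak and duration, and the best settling time when the Hessian changes in stages around a fixed minimizer. The last result does not depend on a choice of norm. Our constructions guarantee the rate $1-c/\sqrt\kappa$ with a small absolute constant $c$, not with Polyak's optimal constant.

The closest earlier work is [2], which extends [1] beyond quadratics and leaves open the design of algorithms that balance acceleration and transients. It also shows that a particular initialization removes the growth of Nesterov's method on quadratics. Reference [4] synthesizes time-varying methods for a prescribed initialization and horizon. We consider arbitrary states, such as those inherited from an earlier stage.

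For changing objectives, Polyak's method can diverge when two quadratics alternate [5], and [6] gives computational stability tests. Memory does not improve the rate that can be certified for sector-bounded gradients [7]. For consensus over networks that change at most once every τ rounds, [8] obtains the order $\sqrt\kappa+\kappa/\tau$ by restarting at detected changes. Our upper bounds use the aggregated momentum method of [9] with a new choice of parameters. To our knowledge, neither the $\kappa^{1/4}$ law nor the above dependence of the duration on memory has been established before.

Section II defines the methods and the performance measures. Section III proves the lower bounds, and Section IV shows that they are attained. Section V treats multi-stage problems, and Section VI concludes.

## II. Motivation and background

We minimize $f(x)=\frac12(x-x^\star)^TQ(x-x^\star)$ over $\mathbb R^n$, where $mI\preceq Q\preceq LI$. We scale $f$ so that $L=1$ and $m=1/\kappa<1$. Following [10], a method of *order* $d$ is a recursion

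$$\xi^{t+1}=(A\otimes I)\,\xi^t-(B\otimes I)\nabla f(x^t),\qquad x^t=(C\otimes I)\,\xi^t. \tag{1}$$

The real matrices $A$, $B$, $C$ have sizes $d\times d$, $d\times1$, $1\times d$. They may depend on κ but not on $Q$. We require a vector $\bar\xi$ with $A\bar\xi=\bar\xi$ and $C\bar\xi=1$, so that $\bar\xi\otimes x^\star$ is a fixed point. Gradient descent has order one, and the methods of Polyak and Nesterov have order two.

In an eigenbasis of $Q$, the error $\psi^t:=\xi^t-\bar\xi\otimes x^\star$ splits into $d$-dimensional blocks governed by

$$A_\lambda:=A-\lambda BC,\qquad \lambda\in[m,L].$$

Let $F(z):=(zI-A)^{-1}$, $D(z):=\det(zI-A)$, and $H(z):=CF(z)B=N(z)/D(z)$. Then

$$\det(zI-A_\lambda)=D(z)+\lambda N(z),\qquad D(1)=0,\qquad \deg N<d. \tag{2}$$

The rate, the settling time, and the *speed-up* over gradient descent are

$$\rho:=\max_{\lambda\in[m,L]}\rho(A_\lambda),\qquad T:=\frac1{1-\rho},\qquad M:=\frac\kappa T,$$

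where $\rho(\cdot)$ is the spectral radius. We consider only methods with $\rho<1$, so $N(1)\ne0$.

Fix a norm on $\mathbb R^d$, which may depend on the method and on κ but not on λ. The *peak* is

$$J:=\sup_{t\ge0,\ \lambda\in[m,L]}\|A_\lambda^t\|\ \ge\ 1,$$

and the *duration* is the smallest positive integer τ such that

$$\|A_\lambda^t\|\le1\quad\text{for all } t\ge\tau \text{ and } \lambda\in[m,L]. \tag{3}$$

Lower bounds for these quantities apply to every norm on the full state, by taking $Q=\lambda I$ and restricting the norm to one block. We repeatedly use $\rho(X)\le\|X\|$ and its consequence

$$|\operatorname{tr}X|\le\operatorname{rank}(X)\,\|X\|. \tag{4}$$

For $x\ge1$, let $\ell_0(x):=x$ and $\ell_{k+1}(x):=\max\{1,\log\ell_k(x)\}$. This quantity is nondecreasing in $x$ and nonincreasing in $k$. We write $\log_+x:=\max\{0,\log x\}$.

*An example:* For the optimally tuned heavy-ball method, [1, Lemma 1] gives

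$$A_\lambda^t=\begin{bmatrix}(1-t)\mu^t& t\mu^{t-1}\\ -t\mu^{t+1}&(1+t)\mu^t\end{bmatrix},$$

with $\mu=\rho$ at $\lambda=m$ and $\mu=-\rho$ at $\lambda=L$. Hence $|\operatorname{tr}(A_m^tA_L^t)|=(4t^2+2)\rho^{2t}$. By (4), one of the two factors has norm at least $\sqrt2\,t\rho^t$. Thus, for this method, no norm improves on the peak $\sqrt\kappa$ or the duration $\sqrt\kappa\log\kappa$. Our general lower bounds also rest on products that involve two curvatures.

## III. Lower bounds on transient responses

In this section, the method and the norm are arbitrary, and τ is any positive integer that satisfies (3).

### A. Bounds that hold for every order

Let $h_t:=(1-m)CA_m^tB$. Since $A_m-A_L=(1-m)BC$, the matrix determinant lemma gives

$$S(w):=\frac{\det(I-wA_L)}{\det(I-wA_m)}=1+\sum_{t\ge0}h_tw^{t+1},\qquad |w|<1/\rho.$$

The next lemma follows the gain-margin argument that shows optimality of Polyak's rate [11]. Its first inequality is well known.

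*Lemma 1:* With $w_0:=1-1/(2T)$, we have

$$M\le2\sqrt\kappa,\qquad S(w_0)\ge\kappa/9,\qquad |h_t|\le4(t+1).$$

*Proof:* By (2), $S(0)=1$ and $S(1)=\kappa$. For $\vartheta\in[0,1]$ and $\lambda=m+\vartheta(1-m)$, the function

$$1-\vartheta+\vartheta S(w)=\det(I-wA_\lambda)/\det(I-wA_m)$$

has no zero in $|w|<1/\rho$. Thus $S$ omits $(-\infty,0]$, and its principal square root has positive real part there.

Harnack's inequality on this disk gives $\sqrt\kappa\le(1+\rho)/(1-\rho)\le2T$. On the smaller disk $|w-1|<1/T$, it gives $\sqrt{S(w_0)}\ge\sqrt\kappa/3$. By Carathéodory's inequality, the Taylor coefficients of $\sqrt S$ have modulus at most 2. Squaring this series, whose constant term is 1, gives the bound on $h_t$. ■

*Theorem 1:* Every method (1) with $\rho<1$ satisfies, in every norm,

$$J\ge\sqrt{M/45},\qquad \tau\ge M/72.$$

*Proof:* The matrix $A_m^t(A_m-A_L)$ has rank at most one and trace $h_t$, so $|h_t|\le2J^2$. Hence

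$$\kappa/9\le S(w_0)\le1+4J^2T\le5J^2T,$$

which is the first bound.

If $\tau>\sqrt\kappa/18$, the second bound follows from $M\le2\sqrt\kappa$. Suppose that $\tau\le\sqrt\kappa/18$. The matrix $A_\lambda^\tau$ is a polynomial in λ of degree at most τ, and its norm is at most one on $[m,1]$. Apply Markov's inequality for the derivative of a polynomial to linear functionals of this matrix. At $\lambda=m$, it shows that

$$X:=(1-m)\sum_{i=0}^{\tau-1}A_m^iBCA_m^{\tau-1-i}$$

satisfies $\|X\|\le2\tau^2$. By (3), $Z:=\sum_{t\ge0}w_0^tA_m^{\tau+t}$ satisfies $\|Z\|\le2T$.

Write $XZ=UV$, where column $i$ of $U$ is $A_m^iB$ and row $i$ of $V$ is $(1-m)CA_m^{\tau-1-i}Z$, for $0\le i<\tau$. With $k:=2\tau-1-i+j\le3\tau-2$,

$$(VU)_{ij}=\sum_{t\ge0}w_0^th_{t+k}=w_0^{-k-1}\Big(S(w_0)-1-\sum_{t<k}h_tw_0^{t+1}\Big).$$

By Lemma 1, the term in parentheses is at least $\kappa/9-18\tau^2\ge\kappa/18$. Every entry of the $\tau\times\tau$ matrix $VU$ is therefore at least $\kappa/18$, and

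$$\tau\kappa/18\le\rho(VU)=\rho(XZ)\le4\tau^2T.$$

This is the second bound. ■

### B. Weakly damped modes

We first isolate a single mode using only the powers that appear in (3).

*Lemma 2:* Let μ be a simple eigenvalue of $A_\lambda$, $\lambda\in[m,L]$, with spectral projector Π. Suppose that every other eigenvalue satisfies $|\mu'-\mu|\ge|\mu-1|/3$. Then

$$\mu^\tau\Pi=\sum_{t\ge\tau}c_tA_\lambda^t\quad\text{with}\quad\sum_t|c_t|\le21^d.$$

*Proof:* Let $b(z)$ be the product of the factors $(z-\mu')/(1-\bar\mu'z)$ over the other eigenvalues, counted with multiplicity. The Cayley–Hamilton theorem gives $b(A_\lambda)=b(\mu)\Pi$. The Taylor coefficients of each factor have absolute sum $1+2|\mu'|\le3$. Moreover,

$$|1-\bar\mu'\mu|\le|\mu-\mu'|+1-|\mu|^2\le|\mu-\mu'|+2|\mu-1|\le7|\mu-\mu'|,$$

so $|b(\mu)|\ge7^{-d}$. Take $c_t$ to be the Taylor coefficients of $z^\tau b(z)/b(\mu)$. ■

Without cancelling common factors, write

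$$G(s):=\frac{D(1+s)}{N(1+s)}=g\,\frac{\prod_i(s-p_i)}{\prod_j(s-q_j)},\qquad \hat G(r):=|g|\,\frac{\prod_i\max\{r,|p_i|\}}{\prod_j\max\{r,|q_j|\}}.$$

The function $\hat G$ is the straight-line Bode plot of $G$, with *corner frequencies* $|p_i|$ and $|q_j|$. Between corners, its log-log slope is an integer $\nu\le d$. By Jensen's formula, $\log\hat G(r)$ is the mean of $\log|G|$ over $|s|=r$.

Let $\mu=1+s$ be a simple eigenvalue of $A_\lambda$ with $D(\mu)\ne0$. Then $H(\mu)=-1/\lambda$, and $F(\mu)B$ and $CF(\mu)$ are right and left eigenvectors. Since $CF(\mu)^2B=-H'(\mu)=G'(s)/\lambda^2$, the projector is

$$\Pi=\lambda^2F(\mu)BCF(\mu)/G'(s).$$

Together with the resolvent identity, this gives, for two such pairs $(\lambda_1,\mu_1)$ and $(\lambda_2,\mu_2)$ with $\lambda_1\neq\lambda_2$,

$$\operatorname{tr}(\Pi_1BC)=\frac1{G'(s_1)},\qquad \operatorname{tr}(\Pi_1\Pi_2)=\frac{(\lambda_1-\lambda_2)^2}{(s_1-s_2)^2\,G'(s_1)G'(s_2)}. \tag{5}$$

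Set

$$R:=400d,\qquad \Lambda:=(16Rd\cdot21^{2d})^4.$$

The next lemma limits the frequency range over which the method can act as a double integrator.

*Lemma 3:* Let $\kappa\ge2$ and $0<u<v\le1$ with $v/u\ge\Lambda$. Suppose that $(u,v)$ contains no corner frequency and that $m\le\hat G\le1$ on it. Then the slope of $\hat G$ there satisfies $\nu\le2$. If $\nu=2$, then

$$\log(v/u)\le R\tau u,\qquad u/\hat G(u)\le\Lambda J\,\mathrm e^{R\tau u}. \tag{6}$$

*Proof:* Assume that $\nu\ge2$. Take $\omega\in[Ru,\sqrt{uv}\,]$ and $\lambda:=\hat G(\omega)\in[m,1]$. On the annulus $\omega/2\le|s|\le2\omega$,

$$G(s)=\gamma s^\nu\mathrm e^{\varphi(s)},$$

where γ is real and $|\gamma|\omega^\nu=\lambda$. The function φ is a sum of at most $2d$ terms $\pm\log(1-x)$. Here $x=p/s$ for a root with $|p|\le u$, and $x=s/p$ for a root with $|p|\ge v$. In both cases $|x|\le2u/\omega$, so

$$|\varphi|\le8du/\omega\le1/50.$$

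For $s$ in the annulus, $1+s$ is an eigenvalue of $A_\lambda$ exactly when $G(s)=-\lambda$. Equivalently,

$$s=\omega\zeta\,\mathrm e^{-\varphi(s)/\nu}\quad\text{for some }\zeta\text{ with }\zeta^\nu=-\operatorname{sign}\gamma.$$

Every solution satisfies

$$|s-\omega\zeta|\le16du\le\omega/25. \tag{7}$$

Rouché's theorem on $|s-\omega\zeta|\le\omega/2$ gives exactly one solution for each ζ. If $\nu\ge3$ or $\gamma<0$, some ζ has real part at least $1/2$. Then $\operatorname{Re}s>0$, which contradicts $\rho<1$. Hence $\nu=2$, $\gamma>0$, and $\zeta=\pm\mathrm i$.

Let $\mu=1+s$ correspond to $\zeta=\mathrm i$. We have $G'(s)=-\lambda(2/s+\varphi'(s))$, and Cauchy's estimate gives $|\varphi'(s)|\le0.08/\omega$. With (7), this yields

$$\lambda/\omega\le|G'(s)|\le3\lambda/\omega,\qquad |\mu|\ge1-16du\ge\mathrm e^{-32du}. \tag{8}$$

Thus μ is simple. Every other eigenvalue either equals $\bar\mu$ or corresponds to a point outside the annulus, so Lemma 2 applies.

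Use this construction at $\omega_1:=Ru$ and at $\omega_2:=\sqrt{uv}\ge2\omega_1$. Then $\lambda_i=\gamma\omega_i^2$, $\lambda_2-\lambda_1\ge3\lambda_2/4$, and $|s_1-s_2|\le\omega_2$. By (5) and (8),

$$|\operatorname{tr}(\Pi_1\Pi_2)|\ge\frac{\omega_2}{16\,\omega_1}=\frac{\sqrt{v/u}}{16R}.$$

On the other hand, Lemma 2, (3), and (4) give

$$|\mu_1\mu_2|^\tau\,|\operatorname{tr}(\Pi_1\Pi_2)|\le d\cdot21^{2d}.$$

Hence $\sqrt{v/u}\le\Lambda^{1/4}\mathrm e^{64d\tau u}$. Since $\Lambda\le v/u$, we obtain $\log(v/u)\le256d\tau u$, which proves the first inequality in (6).

For $t\ge\tau$, (4) gives $|\operatorname{tr}(A_{\lambda_1}^t(A_m-A_L))|\le2J$. Lemma 2 and (5) then imply

$$(1-m)\,|\mu_1|^\tau/|G'(s_1)|\le2J\cdot21^d.$$

The second inequality in (6) follows from $m\le1/2$, (8), and $\omega_1/\lambda_1=u/(R\,\hat G(u))$. ■

### C. Dependence on the order

A large speed-up requires long frequency ranges of slope two. Lemma 3 limits each of them, and a method of order $d$ has at most $d-1$.

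*Theorem 2:* There is an absolute constant $c_0\ge1$ such that, with $K_d:=\mathrm e^{c_0d^3}$, every method (1) of order at most $d$ with $\rho<1$ satisfies, in every norm,

$$M\le K_d\,\tau/\ell_{d-1}(\tau). \tag{9}$$

If $M\ge1$, it also satisfies

$$\tau\ge K_d^{-1}M\big(\ell_{d-1}(M)+\log_+(M/J)\big). \tag{10}$$

*Proof:* Both bounds weaken as $d$ grows, so we may assume that the order is $d$. Let $K:=R^{d+1}\Lambda^{2d^2}=\mathrm e^{O(d^3)}$.

If $M\le K$, then (9) follows from $\ell_{d-1}(\tau)\le\tau$. In this case the bracket in (10) is at most $2K$, so (10) follows from Theorem 1. We therefore assume that $M>K$, which implies $\kappa>R^d$.

We first locate a frequency range on which Lemma 3 applies. With $P_\lambda(s):=\det((1+s)I-A_\lambda)$, equation (2) gives

$$G=(P_m-mP_L)/(P_L-P_m).$$

Every eigenvalue μ of $A_\lambda$ satisfies $1/T\le|1-\mu|\le2$. Factoring $P_\lambda$ shows that

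$$P_\lambda(s)=\lambda N(1)(1+\varepsilon_\lambda)\ \text{ on }|s|=r_0:=\frac1{RT},\qquad P_\lambda(s)=s^d(1+\varepsilon_\lambda)\ \text{ on }|s|=R,$$

where in both cases $|\varepsilon_\lambda|\le(1+2/R)^d-1\le1/100$. Substitution gives $|G|\le m$ on the first circle and $|G|\ge1$ on the second. Thus $\hat G(r_0)\le m$ and, since the slope is at most $d$, $\hat G(1)\ge R^{-d}$.

By continuity, there is an interval $[r_-,r_+]\subset[r_0,1]$ with $\hat G(r_-)=m$ and $\hat G(r_+)=R^{-d}$, on which $m\le\hat G\le R^{-d}$. The corner frequencies divide it into at most $2d$ pieces. Call a piece $[u,v]$ *long* if $v/u\ge\Lambda$. By Lemma 3, long pieces have slope at most two. Across any other piece, $\hat G$ grows by a factor of at most $\Lambda^d$.

Let $[u_1,v_1],\ldots,[u_k,v_k]$ be the long pieces of slope two in increasing order, and let $Y:=\prod_jv_j/u_j$. Multiplying the growth factors gives

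$$\kappa R^{-d}\le\Lambda^{2d^2}(r_+/r_-)\,Y\le\Lambda^{2d^2}RT\,Y.$$

Hence $M\le KY$, and in particular $k\ge1$.

On each of these $k$ pieces, the number of roots $p_i$ already passed exceeds the number of roots $q_j$ already passed by two. The former number lies in $\{2,\ldots,d\}$. It increases strictly from one such piece to the next, because a corner is crossed. Therefore $k\le d-1$.

Put $U_j:=R\tau u_j$, $V_j:=R\tau v_j$, and $U_{k+1}:=R\tau$. Then

$$W:=\frac{R\tau}{Y}=U_1\prod_{j=1}^k\frac{U_{j+1}}{V_j}.$$

By (6), $U_1\ge\log\Lambda\ge1$ and $V_j\le U_j\mathrm e^{U_j}$. Every factor of $W$ is at least one, so every factor is at most $W$. Thus

$$U_1\le W,\qquad U_{j+1}\le W\,U_j\,\mathrm e^{U_j}.$$

The numbers $y_j:=6\max\{U_j,W\}\ge6$ satisfy $y_1=6W$ and $y_{j+1}\le6\mathrm e^{y_j/2}\le\mathrm e^{y_j}$. Hence $\ell_k(y_{k+1})\le6W$. By Theorem 1, both τ and $M$ are at most $R\tau\le y_{k+1}$. Since $k\le d-1$,

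$$\max\{\ell_{d-1}(\tau),\ell_{d-1}(M)\}\le6W\le6RK\,\tau/M. \tag{11}$$

This proves (9).

It remains to bound $\log(M/J)$. Since $Y\le1/u_1$, we have $u_1\le K/M$. No long piece of slope two precedes $u_1$, so $\hat G(u_1)\le m\Lambda^{2d^2}u_1/r_0$. Hence $u_1/\hat G(u_1)\ge M/K$. The second inequality in (6), followed by Theorem 1, gives

$$\log(M/J)\le\log(K\Lambda)+RK\,\tau/M\le\big(72\log(K\Lambda)+RK\big)\,\tau/M.$$

Together with (11), this proves (10). ■

## IV. Aggregated momentum attains the bounds

### A. The algorithm

Fix $d\ge2$ and $a\in[\kappa^{-1/2},1]$. In this section, $\ell_j$ without an argument means $\ell_j(1/a)$. Define the increasing sequence

$$a_j:=2^{j-1}a\,\ell_{d-j}/\ell_{d-1},\qquad j=1,\ldots,d-1,$$

which starts at $a_1=a$. Let $k$ be the largest index with $a_k\le1$, and let $\beta_j:=1-a_j$. We use the weighted form of aggregated momentum [9],

$$v_j^{t+1}=\beta_jv_j^t-\nabla f(x^t),\qquad x^{t+1}=x^t+\sum_{j=1}^k2^{-j}v_j^{t+1}. \tag{12}$$

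Its order is $k+1\le d$.

Consider one block, with $x^\star=0$, in the coordinates $\psi=(y,u)$ given by

$$y:=x+\sum_j2^{-j}\beta_jv_j/a_j,\qquad u_j:=2^{-j/2}v_j/a.$$

Substitution into (12) gives

$$A=\operatorname{diag}(1,\beta_1,\ldots,\beta_k),\qquad B=\frac1a\begin{bmatrix}b_0\\ b\end{bmatrix},\qquad C=\begin{bmatrix}1&-c^T\end{bmatrix},$$

where $b_0=\sum_j2^{-j}a/a_j$, $b_j=2^{-j/2}$, and $c_j=2^{-j/2}\beta_ja/a_j$. Thus $b_0\in[1/2,1]$, $\|b\|_2\le1$, and $\|c\|_2\le1$. The transfer function is

$$H(z)=\frac z{z-1}\sum_{j=1}^k\frac{2^{-j}}{z-\beta_j}. \tag{13}$$

The norm $\|\cdot\|_2$ refers to the coordinates $(y,u)$. We also write $V:=(\sum_j2^{-j}v_j^2)^{1/2}=a\|u\|_2$ and $\epsilon:=10^{-5}$.

### B. Lyapunov estimates

The first two estimates use quadratic Lyapunov functions, as in [1, Section IV].

*Lemma 4:* For $0<\lambda\le1$, the quantity $\lambda x^2+V^2$ never exceeds nine times its initial value. If $\lambda\le a^2/16$, then also $\|A_\lambda\|_2\le\mathrm e^{-\lambda/(8a)}$.

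*Proof:* Let

$$E:=\sum_j2^{-j}\,\frac{1+\beta_j}2\,v_j^2+\lambda x\Big(x-\sum_j2^{-j}v_j\Big).$$

Using $\lambda x^t=\beta_jv_j^t-v_j^{t+1}$, we find

$$E^{t+1}-E^t=-\sum_j2^{-j}\,\frac{a_j}2\,(v_j^{t+1}+v_j^t)^2\le0.$$

The cross term in $E$ has modulus at most $\sqrt\lambda\,|x|V$. Hence $\frac16(\lambda x^2+V^2)\le E\le\frac32(\lambda x^2+V^2)$, which proves the first claim.

For the second claim, let $q:=\lambda/a\le a/16$ and $x=y-c^Tu$. Then $A_\lambda\psi=A\psi-qx\,(aB)$, and

$$x\,\langle aB,A\psi\rangle\ge\tfrac12y^2-2|y|\,\|u\|_2-\|u\|_2^2\ge\tfrac14y^2-5\|u\|_2^2.$$

Since $x^2\|aB\|_2^2\le4\|\psi\|_2^2$, it follows that

$$\|A_\lambda\psi\|_2^2\le(1-q/2+4q^2)\,y^2+(1-a+10q+4q^2)\,\|u\|_2^2\le(1-q/4)\,\|\psi\|_2^2.$$

Taking square roots completes the proof. ■

### C. Resolvent estimate

For larger curvatures, we integrate the resolvent along a contour whose distance from the unit circle grows logarithmically with frequency. Such contours are classical in the theory of eventually differentiable semigroups [12].

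*Lemma 5:* If $a^2/16\le\lambda\le1$ and $t\ge t_0:=\ell_{d-1}/(\epsilon^2a)$, then $\|A_\lambda^t\|_2\le\mathrm e^{-\epsilon at/2}$.

*Proof:* For $|\theta|\le\pi$, let $r:=a+|\theta|<5$ and

$$\delta(\theta):=\epsilon a\Big(1+\frac{\log(r/a)}{\ell_{d-1}}\Big),\qquad \sigma:=\sum_{j\le k:\ a_j\le r}2^{-j}a_j.$$

Then $\delta\le\epsilon r$, the function δ is ε-Lipschitz, and $\sigma\ge a/2$.

We first compare δ with σ. If $j$ is the largest index in the sum, then

$$\sigma\ge\frac{a}{2\ell_{d-1}}\,(j-1+\ell_{d-j}).$$

If $j=d-1$, then $r/a\le5\ell_0$. Otherwise $a_{j+1}>\min\{r,1\}\ge r/5$. In both cases $r/a\le5\cdot2^j\ell_{d-j-1}$, so

$$\log(r/a)\le2+j+\ell_{d-j}\le4(j-1+\ell_{d-j}).$$

It follows that $\delta\le10\epsilon\sigma$.

Consider the band of points $z=|z|\mathrm e^{\mathrm i\theta}$ with $\mathrm e^{-\delta(\theta)}\le|z|\le1$, and let Γ be its inner boundary. For $\beta\in[0,1]$, we have $|\mathrm e^{\mathrm i\theta}-\beta|\ge1-\beta$ and $2|\theta|/\pi\le|\mathrm e^{\mathrm i\theta}-1|\le2|\mathrm e^{\mathrm i\theta}-\beta|$. Therefore

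$$\frac{1-\beta+|\theta|}{1+\pi}\le|\mathrm e^{\mathrm i\theta}-\beta|\le1-\beta+|\theta|. \tag{14}$$

In the band, $|z-\mathrm e^{\mathrm i\theta}|\le\epsilon r$. Hence $|z|\ge0.99$, $|z-1|\le2r$, and

$$(a_j+|\theta|)/5\le|z-\beta_j|\le2(a_j+|\theta|). \tag{15}$$

We claim that every $z\ne1$ in the band satisfies

$$|1/\lambda+H(z)|\ge\epsilon^2a/r^3. \tag{16}$$

There are three cases.

(i) Let $|\theta|\le\epsilon a$. Then $|z-1|\le3\epsilon a$ and $\operatorname{Re}\,(z-\beta_j)^{-1}\ge1/(2a_j)$. By (13), $|H(z)|\ge0.99/(12\epsilon a^2)\ge17/a^2$, whereas $1/\lambda\le16/a^2$.

(ii) Let $\epsilon a\le|\theta|\le\pi/2$. Then $|\operatorname{Im}z|\ge|\theta|/2\ge\epsilon r/4$. From (13),

$$\operatorname{Im}H(z)=-\frac{\operatorname{Im}z}{|z-1|^2}\sum_j2^{-j}\,\frac{a_j-(1-|z|^2)}{|z-\beta_j|^2}.$$

By (15), $1-|z|^2\le2\delta$, and $\delta\le10\epsilon\sigma$, the sum is at least

$$\frac{\sigma}{16r^2}-\frac{50\delta}{r^2}\ge\frac{\sigma}{32r^2}\ge\frac{a}{64r^2}.$$

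Hence $|\operatorname{Im}H(z)|\ge\epsilon a/(1024r^3)$.

(iii) Let $|\theta|\ge\pi/2$. Then $|z-\beta_j|\ge|z|$ and $|z-1|\ge7/5$. Thus $|H(z)|\le5/7$, whereas $1/\lambda\ge1$.

Each case gives (16), so no $z\ne1$ in the band is an eigenvalue of $A_\lambda$. Neither is $z=1$, because $D$ has a simple zero and $H$ has a pole there, so that $N(1)\ne0$. By Lemma 4, the powers of $A_\lambda$ are bounded, so no eigenvalue has $|z|>1$. Thus Γ encloses the spectrum.

On Γ, (14) with $\beta=|z|$ gives $|z-1|\ge\epsilon r/10$. With (15), this yields $\|F(z)\|_2\le10/(\epsilon r)$. Since $\|BC\|_2\le2/a$, (16) gives

$$\|(zI-A_\lambda)^{-1}\|_2=\Big\|F(z)-\frac{F(z)BCF(z)}{1/\lambda+H(z)}\Big\|_2\le\frac{201\,r}{\epsilon^4a^2}.$$

For $t\ge t_0$, we also have $|z|^t\le\mathrm e^{-\epsilon at}(a/r)^3$ and $|\mathrm dz|\le2\,\mathrm d\theta$ on Γ. Cauchy's formula now gives

$$\|A_\lambda^t\|_2\le\frac{402}{\pi\epsilon^4}\,\mathrm e^{-\epsilon at}\int_0^\infty\frac{a\,\mathrm d\theta}{(a+\theta)^2}\le\epsilon^{-5}\mathrm e^{-\epsilon at}.$$

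Since $\epsilon at\ge1/\epsilon$, this is at most $\mathrm e^{-\epsilon at/2}$. ■

### D. Peak and duration

*Theorem 3:* Let $d\ge2$ and $a\in[\kappa^{-1/2},1]$. Method (12) satisfies

$$\|A_\lambda^t\|_2\le\mathrm e^{-\epsilon t/(2\kappa a)}\quad\text{for all } t\ge t_0 \text{ and } \lambda\in[m,L]. \tag{17}$$

For $a=\kappa^{-1/2}$, its rate is at most $1-\epsilon/(4\sqrt\kappa)$. In this case, for any $J_0\in[\kappa^{1/4},\sqrt\kappa\,]$, its peak and duration in the norm $\|\psi\|:=(x^2+J_0^2V^2)^{1/2}$ satisfy

$$J\le12J_0,\qquad \tau=O\big(\sqrt\kappa\,(\ell_{d-1}(\kappa)+\log(\sqrt\kappa/J_0))\big),$$

with an absolute implied constant.

*Proof:* Lemmas 4 and 5 give (17), because $\lambda\ge1/\kappa$ and $a\ge1/(\kappa a)$. The bound on the rate follows.

Let $a=\kappa^{-1/2}$. Since $|x-y|\le\|u\|_2$ and $J_0\le1/a$, we have $\|\psi\|\le2\|\psi\|_2$ and $\|\psi\|_2\le2\|\psi\|/(aJ_0)$. Hence

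$$\|A_\lambda^t\|\le\frac4{aJ_0}\,\|A_\lambda^t\|_2. \tag{18}$$

Combining (17) and (18) gives the bound on τ.

For $\lambda\le a^2/16$, Lemma 4 and (18) give $\|A_\lambda^t\|\le4/(aJ_0)\le4J_0$. For larger λ, the condition number of the form $\lambda x^2+V^2$ relative to $\|\psi\|^2$ is

$$\max\{\lambda J_0^2,\ 1/(\lambda J_0^2)\}\le16J_0^2.$$

The first claim of Lemma 4 then gives $\|A_\lambda^t\|\le12J_0$. ■

*Proposition 1:* Fix $d\ge2$ and $0<c\le\epsilon/4$, and let $\kappa\to\infty$. Consider all methods (1) of order at most $d$ with $\rho\le1-c/\sqrt\kappa$, and all norms on their state.

(i) The infimum of the peak is $\Theta(\kappa^{1/4})$.

(ii) For $\bar J\ge12\kappa^{1/4}$, the shortest duration subject to $J\le\bar J$ is

$$\Theta\Big(\sqrt\kappa\,\big(\ell_{d-1}(\kappa)+\log_+(\sqrt\kappa/\bar J)\big)\Big).$$

The implied constants depend only on $c$ and $d$.

*Proof:* The lower bounds follow from Theorems 1 and 2, since $M\ge c\sqrt\kappa$ and $\ell_{d-1}(c\sqrt\kappa)=\Theta(\ell_{d-1}(\kappa))$. The upper bounds follow from Theorem 3, with $J_0=\kappa^{1/4}$ for (i) and $J_0=\min\{\bar J/12,\sqrt\kappa\}$ for (ii). ■

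*Remark 1:* The duration $\sqrt\kappa\log\kappa$ implied by [1] is thus optimal among accelerated methods of order two, but not of order three. For fixed $d\ge3$, the smallest peak and the shortest duration cannot be achieved in the same norm.

## V. Application to multi-stage optimization

Let iteration $t$ of (1) use the gradient $Q_t(x^t-x^\star)$, where $mI\preceq Q_t\preceq LI$. The matrix $Q_t$ is constant on stages of at least τ iterations, and Hessians from different stages need not commute. The method may be tuned to κ and τ, but it is not restarted.

We say that the method has *multi-stage rate* $\bar\rho<1$ if there is a constant $\bar c$ such that

$$\|\psi^t\|_2\le\bar c\,\bar\rho^{\,t}\|\psi^0\|_2$$

for all $t$, all dimensions, all such sequences $Q_t$, and all initial states. This notion does not depend on the state coordinates. Let $T_d(\kappa,\tau)$ be the infimum of $1/(1-\bar\rho)$ over methods of order at most $d$.

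*Theorem 4:* For all $\kappa>1$ and all integers $d,\tau\ge1$,

$$\frac1{2K_d}\Big(\sqrt\kappa+\frac\kappa\tau\,\ell_{d-1}(\tau)\Big)\le T_d(\kappa,\tau)\le\frac4{\epsilon^3}\Big(\sqrt\kappa+\frac\kappa\tau\,\ell_{d-1}(\tau)\Big).$$

Moreover, $T_d(\kappa,\tau)\ge\max\{\sqrt\kappa/2,\ \kappa/(72\tau)\}$ for every $d$. The lower bounds already hold for scalar problems.

*Proof:* Consider a method with multi-stage rate $\bar\rho$, and let $n=1$. Constant sequences give $\rho\le\bar\rho$, so $1/(1-\bar\rho)\ge\kappa/M$.

The finite products $P$ of matrices $A_\lambda^t$ with $t\ge\tau$, including the empty product, are uniformly bounded. As in [13], define $\|\psi\|:=\sup_P\|P\psi\|_2$. This norm satisfies (3). Lemma 1, Theorem 1, and (9) now give the lower bounds.

For the upper bound, let

$$a:=\kappa^{-1/2}+\ell_{d-1}(\tau)/(\epsilon^2\tau).$$

If $a>1$, which includes the case $d=1$, gradient descent with stepsize one gives $T_d\le\kappa\le\kappa a$.

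Otherwise, use (12). Since $1/a\le\tau$, we have $t_0\le\tau$. The Euclidean norm of the full state $(y,u)$ is invariant under orthogonal changes of basis in $\mathbb R^n$. Hence (17) applies to each stage in the eigenbasis of its own Hessian. An unfinished stage of fewer than τ iterations affects only $\bar c$. Thus $\bar\rho=\mathrm e^{-\epsilon/(2\kappa a)}$ is a multi-stage rate, and $T_d\le4\kappa a/\epsilon$. ■

*Remark 2:* Let $\log^*\tau$ be the smallest $k$ with $\ell_k(\tau)=1$, and suppose that $\tau\le\sqrt\kappa$. Order $d=1+\log^*\tau$ achieves $T_d=O(\kappa/\tau)$, and no order does better than $\kappa/(72\tau)$. Conversely, $T_d=O(\kappa/\tau)$ forces $\ell_{d-1}(\tau)=O(K_d)$, and hence $\log^*\tau\le d+\log^*d+O(1)$. Thus, as $\tau\to\infty$, $(1+o(1))\log^*\tau$ stored vectors are necessary and sufficient for an LTI method to reach the order $\kappa/\tau$.

## VI. Concluding remarks

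For LTI methods of fixed order on strongly convex quadratics, we have determined up to constant factors how far the transient estimates of [1] can be improved by changing the algorithm and the norm. The peak can be lowered to order $\kappa^{1/4}$, and additional memory does not lower it further. Memory does shorten the duration, with each additional vector applying one more logarithm to the factor that multiplies $\sqrt\kappa$.

Our constants are large and have not been optimized, so these results describe scaling rather than practical tunings. We do not know whether $K_d$ can be replaced by an absolute constant. The lower bounds do not cover time-varying or restarted methods, and the upper bounds do not cover non-quadratic objectives.
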